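\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}
\newcommand{\bC}{\bm C}\newcommand{\bE}{\bm E}
\newcommand{\bI}{\bm I}\newcommand{\bL}{\bm L}
\newcommand{\bM}{\bm M}\newcommand{\bQ}{\bm Q}
\newcommand{\bS}{\bm S}\newcommand{\bU}{\bm U}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bLam}{\bm\Lambda}

\title{\large Latent-State Recovery in the Joint Marked Dynamic Factor Model:\\ A Short Proof and a Rate Without Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
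\maketitle

\begin{abstract}
A service with limited capacity records when each request arrives but learns the content of only some requests. Zhang and Ouyang (2026) describe such records by a Joint Marked Dynamic Factor Model (JM-DFM). Their consistency theorem states that a spline estimator of dimension $K_n$ recovers an $m$-smooth latent state with squared error $O_p(K_n^{-2m}+K_n\log n/n)$, provided that $K_n^2\log n/n\to0$. We give a short, self-contained proof. All linear predictors of the model lie in one linear space of dimension $O(K_n)$, and the log likelihood of each record is Lipschitz in them. The random part of the likelihood can therefore be compared with a linear process, whose penalized maximum is found by completing a square. The proof needs no covering numbers, concentration inequalities, or preliminary consistency step. It also gives more: the expected squared error is $O(K_n^{-2m}+K_n/n)$, without the logarithm and without the growth restriction.

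\medskip\noindent\textbf{Keywords:} marked point process; dynamic factor model; sieve estimation; missing at random; contraction inequality.
\end{abstract}

\section{Introduction}

Planning a mental health hotline requires knowing when people call and what they call about. The first is logged for every attempt, whereas the second is recorded only when an operator completes an assessment. \citet{zhang2026} combine the two sources through the JM-DFM, in which one latent trajectory governs call volume, issue type, and caller characteristics. Their main guarantee, Theorem~1, is a convergence rate for the sieve maximum likelihood estimator of this trajectory. Several features complicate the analysis. The dimension grows with the sample size, loadings multiply unknown functions, and missing issue labels turn the likelihood into a mixture.

Existing work offers general routes to such rates. The theory of sieve estimation bounds the likelihood process through metric entropy \citep{wong1995,birge1998}, and has recently been applied to data that are missing at random \citep{zou2026}. Spline likelihoods admit a more direct treatment when they are concave \citep{huang2001}. However, the JM-DFM likelihood is not concave, and the entropy route relies on chaining and exponential inequalities. The proof of \citet{zhang2026} is given in a supplement that we have not seen. According to their main text, their tail conditions serve to concentrate the score and Hessian uniformly, and they restrict the growth of the sieve. We know of no other proof of their theorem.

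A second literature, in statistical learning, supplies the tools used here. \citet{liang2015} subtract a quadratic term from a Rademacher process and evaluate the supremum over a linear class in closed form; see also \citet{kanade2022}. The contraction principle \citep{ledoux1991} removes a Lipschitz function from such a process, and \citet{maurer2016}, building on \citet{meir2003}, extends it to vector arguments. Both ideas are due to these authors. However, their results concern samples of fixed size and do not address the recovery of normalized factors from an incompletely observed point process.

This article makes three contributions. First, we reduce the probabilistic part of the consistency theorem to one inequality, proved from scratch using second moments. The mixture enters only through the Lipschitz property of the log-sum-exp function. Second, we compare the likelihood, the linear predictors, and the latent state by inequalities that hold on the whole sieve. The estimator therefore never has to be localized, and no separate identifiability result is needed. Third, the resulting bound holds in expectation and has neither the logarithmic factor nor the growth restriction.

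Section~\ref{sec:model} recalls the model and the estimator, Section~\ref{sec:theory} states the assumptions and the theorem, and Section~\ref{sec:discussion} discusses its scope. The Supplementary Material, which follows the discussion, contains the complete proof.

\section{Joint Marked Dynamic Factor Model (JM-DFM)}\label{sec:model}

\subsection{Model Setup}

The model and estimator in this section are those of \citet{zhang2026}. Time $t\in[0,\tau]$ is measured in days, with $\tau\ge1$. The latent state $\bZ=(\bG^\top,\bH^\top)^\top$ has a long-term part $\bG(t)\in\mathbb R^{r_d}$ and a within-day part $\bH(t)\in\mathbb R^{r_h}$, which we write as a function of $t$ with period one. Attempt times $s_1,\ldots,s_N$ form a Poisson process of intensity $n\lambda(t)$. The content $\mathbf Y_i$ of an attempt consists of an issue type in $\{1,\ldots,J\}$ and marks $W_{i1},\ldots,W_{iP}$. At time $t$ the type equals $j$ with probability $q_j(t)$. Given type $j$, the marks are independent with densities $f_p\{\cdot\,;\zeta_{pj}(t)\}$. The specification is
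\begin{equation}\label{eq:model}
\begin{aligned}
\log\lambda(t)&=\nu_0(t)+\bm\gamma^\top\bZ(t),\\
q_j(t)&=e^{\eta_j(t)}\Big/\sum\nolimits_k e^{\eta_k(t)},\qquad \bm\eta(t)=\bm\mu+\bA\bG(t)+\bB\bH(t),\\
\zeta_{pj}(t)&=\big(\delta_{pj}+\{\bC\bG(t)+\bE\bH(t)\}_p,\ \theta_p\big).
\end{aligned}
\end{equation}
Here $\nu_0$ belongs to a finite-dimensional space $\mathcal D$ of bounded baseline functions that includes the intercept, and $\theta_p$ is a nuisance parameter such as a variance. A nominal mark occupies several rows of $\bC$ and $\bE$, which changes nothing below. We collect all parameters in $\Theta$ and indicate true values by a star.

\subsection{Missingness Mechanism and Observed-Data Likelihood}

Each attempt has operational variables $\mathbf x_i$, independent of its content given its time, and is assessed with probability $\pi_R(s_i,\mathbf x_i)$. The set $\Omega_i\subseteq\{0,\ldots,P\}$ lists the recorded entries of $\mathbf Y_i$, where entry $0$ is the issue type. It is empty for an unassessed attempt. Recording is missing at random \citep{rubin1976}: the probability of pattern $a$ may depend on $s_i$, $\mathbf x_i$, and $\mathbf Y_{i,a}$, but on no other part of the content. Given the times, different attempts are independent.

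Write a record as $o=(t,a,\mathbf y_a)$. Let $\mathcal J(o)$ contain only the recorded type if $0\in a$, and all types otherwise. Up to terms free of $\Theta$, the log likelihood of the records $o_1,\ldots,o_N$ is
\begin{equation}\label{eq:lik}
\begin{aligned}
\ell_{\rm obs}(\Theta)&=-n\int_0^\tau\lambda(t)\,dt+\sum_{i=1}^N\log g_\Theta(o_i),\\
g_\Theta(o)&=\lambda(t)\sum_{j\in\mathcal J(o)}q_j(t)\prod_{p\in a\setminus\{0\}}f_p\{w_p;\zeta_{pj}(t)\}.
\end{aligned}
\end{equation}

\subsection{Model Identifiability and Estimation}

The following normalization selects coordinates for the latent state.

\begin{condition}[Identifiability]\label{cond}
The entries of $\bm\mu$, and of each column of $\bA$ and $\bB$, sum to zero. Ordinal marks have first threshold zero. The trajectories satisfy $\int_0^\tau\bG=\mathbf0$ and $\int_0^1\bH=\mathbf0$. The matrices $J^{-1}\bA^\top\bA$ and $J^{-1}\bB^\top\bB$ are identities, and $P^{-1}\bC^\top\bC$ and $P^{-1}\bE^\top\bE$ are diagonal with positive, strictly decreasing diagonal entries.
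\end{condition}

Only the signs of the factors remain free. Following \citet{zhang2026}, we align them with the truth, so that each estimated factor has nonnegative inner product with the true one. The proof also covers alignment through the loading columns.

Let $\mathcal S_n$ be the cubic splines on $[0,\tau]$, and let $\mathcal H_n$ be the periodic cubic splines with daily mean zero. Let $\Pi_n$ be the orthogonal projection of $L^2[0,\tau]$ onto $\mathcal D+\mathcal H_n$. The sieve $\mathcal N_n$ consists of the parameters that satisfy Condition~\ref{cond} and the bounds in Assumption~\ref{a:reg} below, with the coordinates of $\bG$ in $(I-\Pi_n)\mathcal S_n$ and those of $\bH$ in $\mathcal H_n$. The estimator $\widehat\Theta$ maximizes $\ell_{\rm obs}$ over $\mathcal N_n$.

\section{Theoretical Results}\label{sec:theory}

We measure error by $\|\bZ\|_{\mathcal Z}^2=\tau^{-1}\int_0^\tau|\bG|^2+\int_0^1|\bH|^2$, where $|\cdot|$ is the Euclidean norm. The true parameter satisfies Condition~\ref{cond}, and the four assumptions below correspond to those of \citet{zhang2026}.

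\begin{assumption}\label{a:sep}
Let $\mathcal H\subset L^2[0,\tau]$ be the space of functions with period one and daily mean zero. The baseline functions are linearly independent, $\mathcal D\cap\mathcal H=\{0\}$, and the coordinates of $\bG^\star$ are orthogonal to $\mathcal D+\mathcal H$. The matrices $\int_0^\tau\bG^\star\bG^{\star\top}$ and $\int_0^1\bH^\star\bH^{\star\top}$ are positive definite.
\end{assumption}

Assumption~\ref{a:sep} keeps the two time scales apart and excludes redundant factors.

\begin{assumption}\label{a:rec}
For some $c>0$, we have $\pi_R\ge c$. For each $p\in\{0,\ldots,P\}$ there is a pattern $a_p\supseteq\{0,p\}$ whose probability among assessed calls does not depend on the content and is at least $c$.
\end{assumption}

Assumption~\ref{a:rec} guarantees that each mark is sometimes seen together with the issue type.

\begin{assumption}\label{a:reg}
The finite-dimensional parameters are confined to a compact set, and the linear predictors obey a fixed bound, which holds strictly at $\Theta^\star$. The values $\zeta_{pj}(t)$ lie in a compact convex set $\mathcal T_p$ whose interior contains the true values. On $\mathcal T_p$ the family $f_p$ is identifiable, and its Fisher information $\mathcal I_p(\zeta)$ has eigenvalues bounded away from zero and infinity. The first three derivatives in $\zeta$ of $\ell_p(w;\zeta)=\log f_p(w;\zeta)$ have uniformly sub-exponential tails.
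\end{assumption}

Assumption~\ref{a:reg} is needed only in part. With $F_p(w)=\sup_{\zeta\in\mathcal T_p}|\nabla\ell_p(w;\zeta)|_1$, we use the tail condition solely through
\begin{equation}\label{eq:mom}
\sup_{\zeta\in\mathcal T_p}\Ex_\zeta F_p(W)^2<\infty,\qquad
\sup_{\zeta,\zeta'\in\mathcal T_p}\Ex_\zeta|\nabla^2\ell_p(W;\zeta')|<\infty .
\end{equation}
These bounds are immediate if the tail condition refers to envelopes of the derivatives. Section~\ref{s:tails} shows that they also follow from its weakest, pointwise reading.

\begin{assumption}\label{a:sieve}
For some $m\in\{1,2,3,4\}$, the function $\bG^\star$ and the periodic function $\bH^\star$ have $m$ bounded continuous derivatives. Both spline spaces have quasi-uniform knots and dimension of order $K_n$, and $K_n\to\infty$.
\end{assumption}

Assumption~\ref{a:sieve} omits the original requirement $K_n^2\log n/n\to0$. In stating the setting we have also spelled out conventions that \citet{zhang2026} leave implicit. The window covers a full day, the baseline has an intercept, attempts are marked independently, the truth is interior to the bounds, and the mark regularity holds on a convex range of values.

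\begin{theorem}[Risk of the sieve estimator]\label{thm}
Suppose that Assumptions~\ref{a:sep}--\ref{a:sieve} and Condition~\ref{cond} hold. There are constants $c_0$ and $K_0$, not depending on $n$, such that whenever $K_n\ge K_0$,
\[
\Ex\|\widehat\bZ-\bZ^\star\|_{\mathcal Z}^2\le c_0\Big(K_n^{-2m}+\frac{K_n}{n}\Big).
\]
The same is true of any measurable $\widehat\Theta\in\mathcal N_n$ with $\ell_{\rm obs}(\widehat\Theta)\ge\sup_{\mathcal N_n}\ell_{\rm obs}-K_n$.
\end{theorem}

Theorem~\ref{thm} contains Theorem~1 of \citet{zhang2026}. By Markov's inequality the squared error is $O_p(K_n^{-2m}+K_n\log n/n)$. This is $o_p(1)$ under their growth condition, and is $O_p\{(\log n/n)^{2m/(2m+1)}\}$ when $K_n\asymp(n/\log n)^{1/(2m+1)}$. The choice $K_n\asymp n^{1/(2m+1)}$ gives the smaller order $n^{-2m/(2m+1)}$, which is the optimal rate in one-dimensional regression \citep{stone1982}. Allowing approximate maximizers is useful because the strict inequalities in Condition~\ref{cond} may prevent the maximum from being attained.

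\section{Discussion}\label{sec:discussion}

We have proved the consistency theorem for the JM-DFM by working with its linear predictors. The factor structure and the normalization only restrict these predictors to a subset of a linear space, and the probabilistic bound holds for any such subset. The factors are recovered afterwards by linear algebra.

Two limitations remain. First, the constant $c_0$ depends on $J$, $P$, and the gaps between the diagonal entries in Condition~\ref{cond}, so a growing number of marks is not covered. Second, the theorem is an upper bound on the integrated error of a nearly global maximizer. We prove no lower bound for this model, and we do not address the separate pointwise comparison of estimators with and without marks in Theorem~2 of \citet{zhang2026}.

\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
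\section*{Supplementary Material}

\section{Notation}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and supremum norms on $[0,\tau]$. The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ do not depend on $n$, $t$, or $\Theta$. For vectors, $|\cdot|_\infty$ is the largest absolute entry.

Stack $\log\lambda(t)$, $\bm\eta(t)$, and all $\zeta_{pj}(t)$ into a vector $\bm\xi_\Theta(t)$ of fixed length $d$, and put $\Delta_\Theta=\bm\xi_\Theta-\bm\xi^\star$. For $\Theta\in\mathcal N_n$, each coordinate of $\bm\xi_\Theta$ lies in $\mathcal D+\mathcal S_n+\mathcal H_n$. Adjoining the single function $\bm\xi^\star$ gives a linear space $V_n$ with
\begin{equation}\label{eq:V}
\Delta_\Theta\in V_n\quad\text{for all }\Theta\in\mathcal N_n,\qquad \dim V_n\lesssim K_n .
\end{equation}

Let $\pi(t,a,\mathbf y_a)$ be the probability, averaged over $\mathbf x$, that an attempt at time $t$ with content $\mathbf y$ has pattern $a$. By the marking theorem \citep{kingman1993}, the records form a Poisson process with intensity $n\pi g^\star$. Since $\sum_a\pi(t,a,\mathbf y_a)=1$ for every $\mathbf y$, we have $\sum_a\int\pi g_\Theta\,d\mathbf y_a=\lambda(t)$ for every $\Theta$. With $\psi(x,y)=x\log(x/y)-x+y\ge0$, it follows that
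\begin{equation}\label{eq:KL}
\KL(\Theta):=n^{-1}\Ex\{\ell_{\rm obs}(\Theta^\star)-\ell_{\rm obs}(\Theta)\}
=\int_0^\tau\sum_a\int\pi\,\psi(g^\star,g_\Theta)\,d\mathbf y_a\,dt .
\end{equation}
The centered log likelihood ratio is $\mathbb G(\Theta)=\ell_{\rm obs}(\Theta)-\ell_{\rm obs}(\Theta^\star)+n\KL(\Theta)$.

\section{Auxiliary Lemmas}

The first lemma contains all the probability in the proof. The other three are deterministic.

\begin{lemma}[Fluctuation]\label{l:fluct}
For every $b>0$, \ $\Ex\sup_{\Theta\in\mathcal N_n}\{\mathbb G(\Theta)-bn\|\Delta_\Theta\|^2\}\lesssim K_n/b$.
\end{lemma}

\begin{proof}
Put $\phi_\Theta=\log(g_\Theta/g^\star)$, so that $\mathbb G(\Theta)$ is $\sum_i\phi_\Theta(o_i)$ minus its mean. The map $\mathbf v\mapsto\log\sum_je^{v_j}$ is $1$-Lipschitz for $|\cdot|_\infty$. Hence $\log q_j$ is $2$-Lipschitz in $\bm\eta$, and \eqref{eq:lik} gives
\begin{equation}\label{eq:lip}
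|\phi_\Theta(o)-\phi_{\Theta'}(o)|\le F(o)\,|\Delta_\Theta(t)-\Delta_{\Theta'}(t)|_\infty,
\qquad F(o)=3+\sum_{p\in a\setminus\{0\}}F_p(w_p).
\end{equation}
Including the unrecorded marks only increases $F$, so $\Ex\{F(o_i)^2\mid s_i\}\lesssim1$ by \eqref{eq:mom}. All suprema below are measurable, because \eqref{eq:V} and \eqref{eq:lip} reduce them to countable ones.

By Jensen's inequality, replacing the mean of $\sum_i\phi_\Theta(o_i)$ by the same sum over an independent copy of the records can only increase the expected supremum. Pool the two copies. The result is a Poisson process of doubled intensity, again written $\{o_i\}$, whose points carry independent fair signs $\sigma_i$ indicating their copy. It therefore suffices to bound
\begin{equation}\label{eq:sym}
\Ex\sup_\Theta\Big\{\sum_i\sigma_i\phi_\Theta(o_i)-bn\|\Delta_\Theta\|^2\Big\}.
\end{equation}

We linearize one term at a time, by the argument of \citet{maurer2016}. Let $\bm\sigma_i$ be independent vectors of $d$ independent fair signs. For $\mathbf z\in\mathbb R^d$ we have $z_k=\Ex(\sigma_{ik}\bm\sigma_i^\top\mathbf z)$, so $|\mathbf z|_\infty\le\Ex|\bm\sigma_i^\top\mathbf z|$. Condition on the points and on all signs with index other than $i$. Let $T_\Theta$ be the sum of all other terms, including the quadratic one, and put $\mathbf z_\Theta=F(o_i)\Delta_\Theta(s_i)$. By \eqref{eq:lip},
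\begin{align*}
2\,\Ex\sup_\Theta\{T_\Theta+\sigma_i\phi_\Theta(o_i)\}
&=\sup_{\Theta,\Theta'}\{T_\Theta+T_{\Theta'}+\phi_\Theta(o_i)-\phi_{\Theta'}(o_i)\}\\
&\le\Ex\sup_{\Theta,\Theta'}\{T_\Theta+T_{\Theta'}+|\bm\sigma_i^\top(\mathbf z_\Theta-\mathbf z_{\Theta'})|\}
=2\,\Ex\sup_\Theta\{T_\Theta+\bm\sigma_i^\top\mathbf z_\Theta\}.
\end{align*}
In the last step the absolute value is dropped by exchanging $\Theta$ and $\Theta'$, and $-\bm\sigma_i$ has the law of $\bm\sigma_i$.

Apply this to every point and then enlarge the supremum to $V_n$. Let $\{e_k\}$ be an orthonormal basis of $V_n$, and put $X_k=\sum_iF(o_i)\bm\sigma_i^\top e_k(s_i)$. Completing the square bounds \eqref{eq:sym} by
\[
\Ex\sup_{\bm\beta}\sum_k(\beta_kX_k-bn\beta_k^2)=\frac1{4bn}\sum_k\Ex X_k^2 .
\]
Finally, $\Ex X_k^2=\Ex\sum_iF(o_i)^2|e_k(s_i)|^2\lesssim n\|e_k\|^2=n$, and there are $O(K_n)$ terms.
\end{proof}

\begin{lemma}[Curvature]\label{l:curv}
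For $\Theta\in\mathcal N_n$, \ $\KL(\Theta)\asymp\|\Delta_\Theta\|^2$.
\end{lemma}

\begin{proof}
Let $\KL_p(\zeta',\zeta)=\int\psi\{f_p(w;\zeta'),f_p(w;\zeta)\}\,dw$ be the divergence for one mark. We first show that
\begin{equation}\label{eq:mark}
\KL_p(\zeta',\zeta)\asymp|\zeta-\zeta'|^2\qquad\text{for $\zeta\in\mathcal T_p$ and $\zeta'$ interior to $\mathcal T_p$}.
\end{equation}
By Taylor's formula and \eqref{eq:mom}, the divergence is a linear function of $\zeta-\zeta'$ plus $O(|\zeta-\zeta'|^2)$. The linear part vanishes because the divergence is nonnegative near $\zeta'$. This gives the upper bound.

If the lower bound fails, compactness gives pairs $(\zeta'_k,\zeta_k)\to(\zeta',\zeta)$ along which the ratio of the two sides of \eqref{eq:mark} tends to zero and $(\zeta_k-\zeta_k')/|\zeta_k-\zeta_k'|$ tends to a unit vector $e$. Use $\psi(x,y)\ge(\sqrt x-\sqrt y)^2$ and Fatou's lemma. If $\zeta\ne\zeta'$, we obtain $f_p(\cdot\,;\zeta)=f_p(\cdot\,;\zeta')$ almost everywhere. If $\zeta=\zeta'$, we obtain $e^\top\mathcal I_p(\zeta)e=0$. Both contradict Assumption~\ref{a:reg}.

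Now fix $t$, and put $\Psi_a=\int\psi(g^\star,g_\Theta)\,d\mathbf y_a$ and $v_j=\lambda(t)q_j(t)$. By the log-sum inequality, $\Psi_a\le\Psi_{\{0,\ldots,P\}}$. Since $\pi\le1$, and $\pi\ge c^2$ on each pattern $a_p$, the integrand over $t$ in \eqref{eq:KL} lies between $c^2\max_p\Psi_{a_p}$ and $2^{P+1}\Psi_{\{0,\ldots,P\}}$. All these patterns contain the issue type, and for any such pattern
\begin{align*}
\Psi_a&=\sum_j\Big\{\psi(v_j^\star,v_j)+v_j^\star\sum_{p\in a\setminus\{0\}}\KL_p(\zeta^\star_{pj},\zeta_{pj})\Big\}\\
&\asymp\sum_j\Big\{(\log v_j-\log v_j^\star)^2+\sum_{p\in a\setminus\{0\}}|\zeta_{pj}-\zeta_{pj}^\star|^2\Big\}.
\end{align*}
Here we used \eqref{eq:mark} and the fact that $v_j$ and $v_j^\star$ are bounded away from zero and infinity. The map $(\log\lambda,\bm\eta)\mapsto(\log v_j)_j$ is Lipschitz. So is its inverse, because Condition~\ref{cond} gives $\sum_j\eta_j=0$ and hence
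\[
\log\lambda=\log\sum_jv_j,\qquad\eta_j=\log v_j-J^{-1}\sum_k\log v_k .
\]
The patterns $a_p$ together cover all marks, so both bounds on the integrand are of order $|\Delta_\Theta(t)|^2$. Integration over $t$ completes the proof.
\end{proof}

\begin{lemma}[Approximation]\label{l:approx}
For $K_n$ sufficiently large there is a nonrandom $\Theta_n\in\mathcal N_n$, with trajectories $\bG_n$ and $\bH_n$, such that $\|\Delta_{\Theta_n}\|+\|\bH_n-\bH^\star\|\lesssim K_n^{-m}$.
\end{lemma}

\begin{proof}
A function with $m\le4$ continuous derivatives on an interval or a circle is uniformly within $O(h^m)$ of a cubic spline on any knot sequence of mesh $h$, the spline being periodic in the second case \citep[Chapters 6 and 8]{schumaker2007}. Take such approximations $\widetilde\bG$ and $\widetilde\bH$ of the true trajectories. Let $\bH_n$ be $\widetilde\bH$ minus its daily mean, which at most doubles the error, and let $\bG_n=\widetilde\bG-\Pi_n\widetilde\bG$. Since $\Pi_n\bG^\star=\mathbf0$, we have $\|\Pi_n\widetilde\bG\|\le\|\widetilde\bG-\bG^\star\|\lesssim K_n^{-m}$. Define $\Theta_n$ by replacing the trajectories of $\Theta^\star$ with $\bG_n$ and $\bH_n$. The stated bound follows, and Condition~\ref{cond} holds because $1\in\mathcal D$.

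It remains to check the bounds in Assumption~\ref{a:reg}. The distance to the closed space $\mathcal H$ is a norm on the finite-dimensional space $\mathcal D$. For $\nu\in\mathcal D$ and $h\in\mathcal H_n$, this gives $\|\nu\|_\infty\lesssim\|\nu+h\|$, and hence $\|h\|\lesssim\|\nu+h\|$. Also $\|h\|_\infty\lesssim K_n^{1/2}\|h\|$, since $h$ is a cubic polynomial on intervals of length of order $1/K_n$. Therefore $\|\Pi_n\widetilde\bG\|_\infty\lesssim K_n^{1/2-m}\to0$. The predictors of $\Theta_n$ thus converge uniformly to the true ones, which are interior to the bounds.
\end{proof}

\begin{lemma}[Recovery of the factors]\label{l:factor}
For $K_n$ sufficiently large and every $\Theta\in\mathcal N_n$, after the signs are aligned, $\|\bZ-\bZ^\star\|_{\mathcal Z}\lesssim\varepsilon:=\|\Delta_\Theta\|+K_n^{-m}$.
\end{lemma}

\begin{proof}
Let $\bL=(\bA^\top,\bC^\top)^\top$ and $\bM=(\bB^\top,\bE^\top)^\top$. The issue predictors and the mark predictors for type $1$ together have the form $\bm\alpha+\bL\bG+\bM\bH$, with $\bm\alpha$ constant. By Lemma~\ref{l:approx},
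\[
\big\|(\bL\bG-\bL^\star\bG^\star)+(\bm\alpha-\bm\alpha^\star+\bM\bH-\bM^\star\bH_n)\big\|\lesssim\varepsilon .
\]
The coordinates of the second bracket lie in $\mathcal D+\mathcal H_n$, and those of the first are orthogonal to this space. Each bracket therefore has norm $O(\varepsilon)$. On $[0,1]$, the constant $\bm\alpha-\bm\alpha^\star$ is orthogonal to the centered function $\bM\bH-\bM^\star\bH_n$. Using periodicity and Lemma~\ref{l:approx} again, we obtain
\begin{equation}\label{eq:split}
\|\bL\bG-\bL^\star\bG^\star\|\lesssim\varepsilon,\qquad\|\bM\bH-\bM^\star\bH^\star\|\lesssim\varepsilon .
\end{equation}

We treat $\bG$; the argument for $\bH$ is identical. All matrices below are bounded. Put $\bQ=J^{-1}\bA^\top\bA^\star$. Then $\bG-\bQ\bG^\star=J^{-1}\bA^\top(\bA\bG-\bA^\star\bG^\star)$ has norm $O(\varepsilon)$, so \eqref{eq:split} gives $\|(\bL\bQ-\bL^\star)\bG^\star\|\lesssim\varepsilon$. Because $\int\bG^\star\bG^{\star\top}$ is positive definite, $\bL\bQ=\bL^\star+O(\varepsilon)$. Writing $\bLam=P^{-1}\bC^\top\bC$ and taking the Gram matrices of the two blocks of this relation,
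\[
\bQ^\top\bQ=\bI+O(\varepsilon),\qquad\bQ^\top\bLam\bQ=\bLam^\star+O(\varepsilon).
\]
The singular values of $\bQ$ are thus $1+O(\varepsilon)$, so $\bQ=\bU+O(\varepsilon)$ for an orthogonal $\bU$. By Weyl's inequality, the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference. Both $\bLam$ and $\bLam^\star$ are diagonal and decreasing, so $\bU^\top\bLam\bU=\bLam^\star+O(\varepsilon)$ implies $\bLam=\bLam^\star+O(\varepsilon)$. Hence $\bLam^\star\bU-\bU\bLam^\star=O(\varepsilon)$, that is,
\[
(\Lambda^\star_{kk}-\Lambda^\star_{ll})\,U_{kl}=O(\varepsilon).
\]
This is the familiar perturbation argument for eigenvectors \citep{davis1970}. The diagonal entries of $\bLam^\star$ are distinct, so the off-diagonal entries of $\bU$ are $O(\varepsilon)$. Its rows are unit vectors, so $\bU=\bS+O(\varepsilon)$ for a diagonal matrix of signs $\bS$. We conclude that $\|\bG-\bS\bG^\star\|\lesssim\varepsilon$ and $\bL=\bL^\star\bS+O(\varepsilon)$.

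If $\bS=\bI$, we are done. If $S_{kk}=-1$, alignment gives $0\le\langle G_k,G_k^\star\rangle=-\|G_k^\star\|^2+O(\varepsilon)$, or the analogous relation for the $k$th loading column. Then $\varepsilon\gtrsim1$, so $\bS=\bI+O(\varepsilon)$ in this case too. Thus $\|\bG-\bG^\star\|\lesssim\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}

By Lemma~\ref{l:curv}, there is a constant $b>0$ with $\KL(\Theta)\ge2b\|\Delta_\Theta\|^2$ on $\mathcal N_n$. Take $\Theta_n$ from Lemma~\ref{l:approx}. The inequality $\ell_{\rm obs}(\widehat\Theta)\ge\ell_{\rm obs}(\Theta_n)-K_n$ reads
\[
n\KL(\widehat\Theta)\le\mathbb G(\widehat\Theta)-\mathbb G(\Theta_n)+n\KL(\Theta_n)+K_n .
\]
Subtracting $bn\|\Delta_{\widehat\Theta}\|^2$ from both sides gives
\[
bn\|\Delta_{\widehat\Theta}\|^2\le\sup_{\Theta\in\mathcal N_n}\{\mathbb G(\Theta)-bn\|\Delta_\Theta\|^2\}-\mathbb G(\Theta_n)+n\KL(\Theta_n)+K_n .
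\]
On the right, the first term has expectation $O(K_n)$ by Lemma~\ref{l:fluct}, and the second has expectation zero. The third is $O(nK_n^{-2m})$ by Lemmas~\ref{l:curv} and~\ref{l:approx}. Therefore $\Ex\|\Delta_{\widehat\Theta}\|^2\lesssim K_n^{-2m}+K_n/n$. Aligning signs does not change $\Delta_{\widehat\Theta}$, and Lemma~\ref{l:factor} transfers the bound to $\widehat\bZ$.\qed

\section{The Moment Bounds under Pointwise Tails}\label{s:tails}

This section is needed only if the tail condition in Assumption~\ref{a:reg} is read pointwise, with the derivative and the distribution evaluated at the same parameter. That reading provides $\kappa>0$ with $\Ex_\zeta\exp\{|\nabla^k\ell_p(W;\zeta)|/\kappa\}\le2$ for all $\zeta\in\mathcal T_p$ and $k=1,2$.

Let $\mathcal A$ be an event of positive probability, and let $\rho(s)$ be its probability along a unit-speed segment $\zeta_s$ in $\mathcal T_p$. By Fubini's theorem $\rho$ is absolutely continuous, and Jensen's inequality conditional on $\mathcal A$ gives
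\[
|\rho'(s)|\le\Ex_{\zeta_s}\{|\nabla\ell_p(W;\zeta_s)|1_{\mathcal A}\}\le\kappa\,\rho(s)\log\{2/\rho(s)\}.
\]
Thus $\log\log(2/\rho)$ is $\kappa$-Lipschitz. With $\omega=\exp(-\kappa\operatorname{diam}\mathcal T_p)$, it follows that $\Pr_\zeta(\mathcal A)\le2\{\Pr_{\zeta'}(\mathcal A)/2\}^\omega$ for all $\zeta,\zeta'\in\mathcal T_p$. In particular,
\[
\Pr\nolimits_\zeta\{|\nabla^k\ell_p(W;\zeta')|>x\}\le2e^{-\omega x/\kappa},
\]
so every moment of these derivatives is bounded uniformly in $(\zeta,\zeta')$. This gives the second bound in \eqref{eq:mom}. For the first, take an integer $q>\dim\mathcal T_p$. The Sobolev embedding of $W^{1,q}$ into the bounded continuous functions on a convex body \citep[Theorem 4.12]{adams2003} gives
\[
F_p(w)^q\lesssim\int_{\mathcal T_p}\{|\nabla\ell_p(w;\zeta')|^q+|\nabla^2\ell_p(w;\zeta')|^q\}\,d\zeta' .
\]
Taking expectations under $\zeta$ completes the argument, since $q\ge2$.

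\begin{thebibliography}{99}\small

\bibitem[Adams and Fournier(2003)]{adams2003}
Adams, R.~A. and Fournier, J.~J.~F. (2003). \emph{Sobolev Spaces}, 2nd edition. Academic Press.

\bibitem[Birg\'e and Massart(1998)]{birge1998}
Birg\'e, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4:329--375.

\bibitem[Davis and Kahan(1970)]{davis1970}
Davis, C. and Kahan, W.~M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7:1--46.

\bibitem[Huang(2001)]{huang2001}
Huang, J.~Z. (2001). Concave extended linear modeling: a theoretical synthesis. \emph{Statistica Sinica}, 11:173--197.

\bibitem[Kanade et~al.(2022)]{kanade2022}
Kanade, V., Rebeschini, P., and Va\v{s}kevi\v{c}ius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

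\bibitem[Kingman(1993)]{kingman1993}
Kingman, J.~F.~C. (1993). \emph{Poisson Processes}. Oxford University Press.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Liang et~al.(2015)]{liang2015}
Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}. arXiv:1502.06134.

\bibitem[Maurer(2016)]{maurer2016}
Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}. arXiv:1605.00251.

\bibitem[Meir and Zhang(2003)]{meir2003}
Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research}, 4:839--860.

\bibitem[Rubin(1976)]{rubin1976}
Rubin, D.~B. (1976). Inference and missing data. \emph{Biometrika}, 63:581--592.

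\bibitem[Schumaker(2007)]{schumaker2007}
Schumaker, L.~L. (2007). \emph{Spline Functions: Basic Theory}, 3rd edition. Cambridge University Press.

\bibitem[Stone(1982)]{stone1982}
Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{The Annals of Statistics}, 10:1040--1053.

\bibitem[Wong and Shen(1995)]{wong1995}
Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{The Annals of Statistics}, 23:339--362.

\bibitem[Zhang and Ouyang(2026)]{zhang2026}
Zhang, S. and Ouyang, J. (2026). Mental health support hotlines as capacity-limited services: joint modeling of demand, assessment, and unassessed calls. arXiv:2609.38813.

\bibitem[Zou et~al.(2026)]{zou2026}
Zou, Y., Hu, H., Kremling, G., and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.

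\end{thebibliography}
\end{document}
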